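# Discounted sensitivity analysis in correctly specified HMMs: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle estimators of the log-likelihood gradient of a Hidden Markov Model attach to each particle a weight that accumulates derivatives along its past. In practice this weight is discounted, truncated or dropped. This paper studies how much of it should be kept when the model is correctly specified. For infinitely many particles, and with no mixing assumption, we bound the error of any lag window by the information stored in the filter, with the optimal constant. If the filter stores at most $q$ observations' worth of information, a discount $\alpha>(q-1)/(q+1)$ makes the true parameter locally stable for the mean gradient dynamics. Below this value it is repelling in some linear Gaussian model. In this worst-case sense, geometric discounting is the best window of a given length.

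We then study the bootstrap filter when the number $N$ of particles is proportional to the number $n$ of observations. We assume an ergodic signal, a positive observation density, derivative increments with fading memory, and uniformly integrable smoothing ratios. Compactness and strong mixing are not needed. We obtain the limit law of the Monte Carlo error. Outside a degenerate case, this error is $o(\sqrt n)$ in probability if and only if $N(1-\alpha)\to\infty$. The assumptions are verified for an autoregressive model and a stochastic volatility model.

## 1 Introduction

Take a hidden Markov model (HMM) on Polish spaces with parameter $\theta\in\mathbb R^d$. The **state process** is produced by a simulator,
$$X_0=F_\mu(\theta,U_{-1})\sim\mu,\qquad X_{t+1}=F(\theta,X_t,U_t),$$
from i.i.d. random numbers $U_t$. Given the states, the **observations** $Y_t$, $t\ge1$, are independent with densities $g(\theta,X_t,\cdot)$. Let $l_n$ be the log-likelihood of $Y_{1:n}$. Throughout, $\theta$ is the parameter that generated the data, and expectations average over the data as well.

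Coquelin, Deguest and Munos [CDM09] estimate $\nabla l_n$ by **Infinitesimal Perturbation Analysis** (IPA). With $Z_t=\nabla X_t$, and $g'$ the derivative in the state, their increments and weights are
$$s_t=\frac{\nabla g+g'Z_t}{g}(X_t,Y_t),\qquad R_t=s_1+\dots+s_t .$$
Call $\omega_t=(U_{-1},\dots,U_{t-1})$ the **path** at time $t\geq1$, and let $\omega_0$ be empty. Our standing assumption is
$$\mathbb E|s_t|^2<\infty,\qquad \mathbb E[s_t\mid\omega_{t-1},Y_{1:t-1}]=0,\qquad \nabla l_t=\mathbb E[R_t\mid Y_{1:t}].\tag{1}$$
The two identities hold when derivatives and integrals can be exchanged. We never use the particular form of $s_t=s_t(\omega_t,Y_t)$, so the results also cover the **Score** method, which differentiates the transition density instead.

The weights $R_t$ spread out over time, and the particle estimator deteriorates. It is suggested in [CDM09] that a fixed lag or a discount should repair this. Both replace $R_t$ by
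$$R_t^w=\sum_{k=0}^{t-1}w_ks_{t-k}$$
for a **window** $w$ with $w_0=1$. We write $R_t^\alpha$ for the discount $w_k=\alpha^k$. Forgetting too quickly changes the direction of ascent, while forgetting too slowly leaves the Monte Carlo error in place. We locate both thresholds.

Our first contribution concerns infinitely many particles. Under (1) alone, Theorem 1 bounds the error of any window. For models smooth in $\theta$, this gives a criterion for local stability of the true parameter. Theorem 2 shows that the bound and the criterion are sharp for every window.

Our second contribution, Theorem 3, is the limit law of the Monte Carlo error of the discounted estimator. It holds for multinomial resampling with $n/N\to\tau\in(0,\infty)$, under the ergodicity and integrability assumptions (A1)–(A3) of Section 5. If $N(1-\alpha)\to a$, the error divided by $\sqrt n$ converges to a centered law with covariance
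$$(c-1)\,\Sigma\int_0^\tau e^{-(c+2a)x}\Big(1-\frac x\tau\Big)dx .\tag{2}$$
Here $c\ge1$ measures how informative future observations are about the current state, and $\Sigma$ is the missing information per observation. The case $a=0$ includes the original estimator of [CDM09].

## 2 Links with other works

The asymptotic variance of path-based gradient estimators typically grows quadratically in $n$ [PDS11]. Marginal and backward-sampling methods avoid this growth [DDS15, OW17], but they evaluate the transition density. Fixed-lag smoothing is analyzed under strong mixing in [OCDM08]. Its usual justification is exponential forgetting of the filter and its derivative [LM00].

A discount was applied to the Score method in [NFM16], where it is shown to give an unbiased estimating equation in the large-$N$ limit. The discounted IPA estimator below is the before-resampling version of DMOP-$\alpha$ [TAH+24]. That paper proves upper bounds exhibiting a bias-variance trade-off under boundedness and mixing assumptions. The case $\alpha=0$ drops the resampling gradient as in variational SMC [NLRB18], and is inconsistent for $\nabla l_n$ [CTDD21]. Truncated gradients are also known to have the wrong sign in some recurrent networks [TO17]. To our knowledge, neither of the sharp thresholds proved here was known.

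The proof of Theorem 1 uses a quadratic analogue of a known entropy argument: the total effect of a wrong prior on later predictions is bounded by its initial divergence [COC99]. A related argument appears in [SKLV18].

For $N$ proportional to $n$, the likelihood estimate has a lognormal limit [BDD14]. On the same time scale, particle genealogies converge to Kingman's coalescent [KJJS24]. Both results are established for filters under uniform mixing conditions, and the second suggests the Fleming–Viot process [EK93] that appears below. Recent bounds on non-compact spaces [DG26] concern the filter itself. We replace uniform mixing by van Handel's qualitative theorem on conditional ergodicity [vH09]. We also use the change of measure underlying particle MCMC [ADH10].

## 3 Sequential Monte Carlo with discounted weights

---

**Algorithm 1** Discounted IPA estimation of $\nabla l_n$

Draw $N$ independent pairs $(x^i,z^i)$ distributed as $(X_0,Z_0)$. Set $r^i=0$ and $J=0$.

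**for** $t=1$ **to** $n$ **do**

1. Propagate each $(x^i,z^i)$ with a fresh random number, and compute its increment $s^i$.
2. Compute normalized weights $p^i\propto g(x^i,Y_t)$.
3. Add $\sum_ip^i(\alpha r^i+s^i)-\frac\alpha N\sum_ir^i$ to $J$, then set $r^i\leftarrow\alpha r^i+s^i$.
4. Resample the triples $(x^i,z^i,r^i)$ multinomially with probabilities $p^i$.

**return** $J_n^{N,\alpha}=J$

---

The cost is linear in $N$, and $\alpha=1$ gives the estimator of [CDM09].

We regard each particle as a path. Let $\eta_t^N$ be the empirical law of the paths after step 1, and $\pi_t^N$ its weighted version. Given the past, the paths of generation $t$ are i.i.d. Their common law $\bar\eta_t^N$ extends a draw from $\pi_{t-1}^N$ by one step. In this notation,
$$J_n^{N,\alpha}=\sum_{t=1}^n\big[\pi_t^N(R_t^\alpha)-\eta_t^N(\alpha R_{t-1}^\alpha)\big].\tag{3}$$
Its counterpart with infinitely many particles, for a general window, is
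$$S_n^w=\sum_{t=1}^n\big(\mathbb E[R_t^w\mid Y_{1:t}]-\mathbb E[R_t^w\mid Y_{1:t-1}]\big).$$
By (1), $S_n^w=\nabla l_n$ when $w\equiv1$. Section 4 studies $S_n^w-\nabla l_n$, and Section 5 studies $J_n^{N,\alpha}-S_n^\alpha$.

## 4 Windowed IPA with infinitely many particles

### 4.1 Error in the gradient of the log-likelihood

Let $I_n=\operatorname{Cov}(\nabla l_n)$ be the Fisher information. Define the **information stored in the filter** and the **energy of a window** by
$$\mathcal I_t=\operatorname{Cov}\big(\mathbb E[R_t\mid X_{t+1},Y_{1:t}]-\mathbb E[R_t\mid Y_{1:t}]\big),\qquad \mathcal E(w)=\sum_{j\ge1}(w_{j-1}-w_j)^2 .$$
When $\theta$ enters only through $g$, $\mathcal I_t$ is the mean Fisher information of the predictive distribution.

**Theorem 1.** *Under (1), for every $n$ and every window of finite energy,*
$$\operatorname{Cov}(S_n^w-\nabla l_n)\preceq\mathcal E(w)\sum_{t=1}^{n-1}\mathcal I_t .\tag{4}$$

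*Proof.* Projecting on a direction, we may assume $d=1$. Summation by parts gives
$$R_t-R_t^w=\sum_{p=1}^{t-1}(w_{t-p-1}-w_{t-p})R_p .$$
Put $\Delta_{p,t}=\mathbb E[R_p\mid Y_{1:t}]-\mathbb E[R_p\mid Y_{1:t-1}]$. Then
$$\nabla l_n-S_n^w=\sum_{t\le n}\sum_{p<t}(w_{t-p-1}-w_{t-p})\Delta_{p,t}.$$
The inner sums are martingale differences. We apply Cauchy–Schwarz to each, then use orthogonality in $t$ for fixed $p$:
$$\mathbb E(\nabla l_n-S_n^w)^2\le\mathcal E(w)\sum_{p<t\le n}\mathbb E\Delta_{p,t}^2=\mathcal E(w)\sum_{p<n}\mathbb E\big(\mathbb E[R_p|Y_{1:n}]-\mathbb E[R_p|Y_{1:p}]\big)^2 .$$
Given $(X_{p+1},Y_{1:p})$, later observations are independent of $R_p$. The last difference is therefore a conditional expectation of the variable defining $\mathcal I_p$. Jensen's inequality concludes. $\square$

### 4.2 Stability of likelihood maximization

Say that a model has **memory at most $q$** at horizon $n$ if $I_n\succ0$ and $\sum_{t<n}\mathcal I_t\preceq qI_n$.

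The mean direction followed by windowed gradient ascent at $\theta'$ is $\bar S(\theta')=\mathbb E_\theta S_n^w(\theta')$. By construction, $\mathbb E_{\theta'}S_n^w(\theta')=0$, so $\bar S(\theta)=0$. Call the model **regular** if $\bar S$ is $C^1$ near $\theta$ and this identity can be differentiated under the integral. Then
$$\nabla\bar S(\theta)=-H_n,\qquad H_n=\mathbb E[S_n^w\,\nabla l_n^{\top}].$$

**Theorem 2.** *Fix a window $w$ of finite energy and a number $q>0$.*

*(i) Suppose $q\mathcal E(w)<1$. In every regular model satisfying (1) with memory at most $q$, the point $\theta$ is a locally exponentially stable equilibrium of $\dot\theta'=\bar S(\theta')$. Moreover, the information in the estimating equation satisfies*
$$H_n^\top\operatorname{Cov}(S_n^w)^{-1}H_n\succeq(1-q\mathcal E(w))\,I_n .$$

*(ii) Suppose $q\mathcal E(w)>1$. There is a linear Gaussian HMM with $d=1$ and a concave quadratic log-likelihood such that, for all large $n$, the memory is at most $q$ and every solution started from $\theta'\ne\theta$ diverges.*

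*(iii) The constant $\mathcal E(w)$ in (4) cannot be lowered.*

*Proof.* (i) By (4) and Cauchy–Schwarz, for every vector $v$,
$$v^\top H_nv\ge\big(1-\sqrt{q\mathcal E(w)}\big)\,v^\top I_nv .$$
Thus $H_n+H_n^\top\succ0$, which gives stability. The matrix in the second claim is the covariance of the linear projection of $\nabla l_n$ on the coordinates of $S_n^w$. The residual of this projection has covariance at most $\operatorname{Cov}(\nabla l_n-S_n^w)\preceq q\mathcal E(w)I_n$.

(ii) and (iii). Fix $L\ge1$ and $x>0$, and let $\mathcal E_L=\sum_{j\le L}(w_{j-1}-w_j)^2$. Set
$$b_0=1,\qquad b_j=x(w_{j-1}-w_j)\ \ (1\le j\le L),\qquad b_{L+1}=0,\qquad e_k=b_k-b_{k+1}.$$
Then $\sum_ke_k=1$ and $\sum_kw_ke_k=1-x\mathcal E_L$.

Take independent variables $U_t\sim\mathcal N(0,v)$, $U_t'\sim\mathcal N(0,1)$ and standard Gaussian vectors $V_t\in\mathbb R^2$. Define $X_t=(U_t,X_t^0,\dots,X_t^L)$ and $Y_t$ by
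$$X_t^j=U'_{t-L+j}+\sum_{k=j}^Le_kU_{t+j-k},\qquad Y_t=(U_t-\theta,\ X_t^0)+\delta V_t .$$
The state is Markov, because $X_t^j=X_{t-1}^{j+1}+e_jU_t$ for $j<L$.

The parameter enters only through $g$. Write $\theta_t$ for the copy used at time $t$. The $t$-th term of $S_n^w$ is then
$$\sum_kw_k\,\partial_{\theta_{t-k}}\log p(Y_t\mid Y_{1:t-1}).$$
This expression and $\mathcal I_t$ are determined by the Kalman filter.

We compute its steady state at $\delta=0$. There $U_t=Y_t^1+\theta_t$, and the past reveals $U'$ up to time $t-L$. The last display equals
$$(1-x\mathcal E_L)\,U'_{t-L}-U_t/v .$$
Under the predictive law, $U_{t+1}$ and the variables $X_{t+1}^j-e_jU_{t+1}$ are independent. The latter have variance one, and their means have $\theta$-derivatives $b_{j+1}$. The values per observation are therefore:

| Fisher information | $\mathcal I_t$ | Slope $H$ | Squared error |
|---|---|---|---|
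| $1+1/v$ | $x^2\mathcal E_L$ | $1-x\mathcal E_L+1/v$ | $x^2\mathcal E_L^2$ |

At $\delta=0$ the innovation and predictive covariances are nonsingular, and the closed-loop matrix is nilpotent. By the implicit function theorem, the stabilizing Riccati solution is continuous there, and so are these four values. For fixed $\delta>0$, they are the limits of the finite-horizon averages.

Letting $\delta\to0$ and then $L\to\infty$ proves (iii). For (ii), choose $L$ with $q\mathcal E_L>1$, and choose $x$ with
$$1/\mathcal E_L<x<\sqrt{q/\mathcal E_L}.$$
For $v$ large, $\delta>0$ small and $n$ large, the memory is at most $q$ and $H_n<0$. Since $\bar S$ is affine in this model, $\bar S(\theta')=|H_n|(\theta'-\theta)$. $\square$

A discount has energy $(1-\alpha)/(1+\alpha)$. The **stability threshold** is thus
$$\alpha>\frac{q-1}{q+1}.$$

When the increments have a common covariance, the covariance of $R_t^w$ is asymptotically proportional to $\sum_kw_k^2$. We call this sum the **length** of the window.

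**Proposition 1.** *Let $0<\alpha<1$. Among windows of length at most $1/(1-\alpha^2)$, the discount $w_k=\alpha^k$ is the unique minimizer of $\mathcal E(w)$.*

*Proof.* Expanding the squares gives
$$0\le\sum_{k\ge0}(w_{k+1}-\alpha w_k)^2=\alpha\mathcal E(w)+(1-\alpha)^2\sum_kw_k^2-(1-\alpha).$$
Hence $\mathcal E(w)\ge(1-\alpha)/(1+\alpha)$, with equality only if $w_{k+1}=\alpha w_k$ for all $k$. $\square$

**Remark 1.** A fixed lag has energy one, however long it is. In the worst case over models of given memory, it is no safer than $\alpha=0$. For one model with known fast forgetting, a long lag can of course work well.

## 5 Monte Carlo error of discounted IPA

### 5.1 The limit law

Let $\xi_t=(X_{t-1},U_{t-1})$. For $t\le m$, define the **smoothing ratios**
$$h_{t,m}(x)=\frac{p(Y_{t:m}\mid X_t=x)}{p(Y_{t:m}\mid Y_{1:t-1})},\qquad W_{t,m}=h_{t,m}(X_t).$$
In addition to (1), we assume the following.

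- **(A1)** The state chain is aperiodic and positive Harris recurrent, with invariant law $\bar\mu$. Moreover, $\mu\le C\bar\mu$ and $g>0$.
- **(A2)** For each $\varepsilon>0$ there are $\ell$ and $\bar s$ such that $\bar s_t=\bar s(\xi_{t-\ell:t},Y_t)$ is a square-integrable martingale difference sequence in the stationary model, and $\mathbb E|s_t-\bar s_t|^2\le\varepsilon$ for all large $t$.
- **(A3)** The family $(W_{t,m})_{1\le t\le m}$ is uniformly integrable.

For IPA, (A2) holds if restarting $Z$ far enough in the past has a small effect on $s_t$ in $L^2$. It implies that $|s_t|^2$ is uniformly integrable. By truncation and Burkholder's inequality, so is the family $|R_{p'}-R_p|^2/(p'-p)$.

We show below that the following limits exist:
$$c=\lim_n\frac1n\sum_{t\le n}\mathbb EW_{t,n}\ge1,\qquad \Sigma=\lim_n\frac1n\mathbb E\operatorname{Cov}(R_n\mid Y_{1:n}).$$

For $a<\infty$, let $(\Phi_u)$ be the **Fleming–Viot process** [EK93] started from $\delta_0$, with resampling rate $c$ and mutation generator
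$$\mathcal L=\tfrac12\nabla\!\cdot\!\Sigma\nabla-ax\!\cdot\!\nabla .$$
It takes values in the probability measures on $\mathbb R^d$. For smooth test functions, $\Phi_u(f)-\int_0^u\Phi_v(\mathcal Lf)dv$ is a continuous martingale with bracket $c\int_0^u\operatorname{Var}_{\Phi_v}(f)dv$. Write $\bar x_u$ and $\operatorname{Cov}\Phi_u$ for the mean and covariance of $\Phi_u$.

**Theorem 3.** *Assume (1) and (A1)–(A3). Let $n\to\infty$, with $n/N\to\tau\in(0,\infty)$, $\alpha=\alpha_n\in[0,1]$ and $N(1-\alpha)\to a\in[0,\infty]$.*

*(i) If $a<\infty$, then $(J_n^{N,\alpha}-S_n^\alpha)/\sqrt n$ converges in law to*
$$\frac1{\sqrt\tau}\left[\Big(1-\frac1c\Big)\Big(\bar x_\tau+a\int_0^\tau\bar x_u\,du\Big)+\Big(\Big(1-\frac1c\Big)\int_0^\tau\operatorname{Cov}\Phi_u\,du\Big)^{1/2}\zeta\right],\tag{5}$$
*where $\zeta$ is a standard Gaussian vector independent of $\Phi$. This law is centered, with covariance (2).*

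*(ii) If $a=\infty$, then $(J_n^{N,\alpha}-S_n^\alpha)/\sqrt n\to0$ in probability.*

Combining this with Theorem 1 and passing to subsequences gives the **Monte Carlo threshold**.

**Corollary 1.** *Assume (1), (A1)–(A3), $\sup_t\operatorname{tr}\mathcal I_t<\infty$ and $(c-1)\Sigma\ne0$. Let $n/N\to\tau\in(0,\infty)$ and $\alpha\to1$. Then*
$$J_n^{N,\alpha}=\nabla l_n+o_{\mathbb P}(\sqrt n)\quad\text{if and only if}\quad N(1-\alpha)\to\infty .$$

In particular, $\alpha$ may tend to one arbitrarily slowly. The rest of this section proves Theorem 3.

### 5.2 The exact posterior

Let $\bar{\mathbb P}$ be the two-sided stationary law, $Y$ the entire observation sequence, and $\|\cdot\|$ the total variation norm. On $(\xi_t,Y_t)_{t\ge1}$ we have $\mathbb P\le C\bar{\mathbb P}$.

We use two results of [vH09, Theorems 3.4 and 5.2], applied to the chain $\xi$ under (A1). First,
$$\bar{\mathbb E}\big\|\bar{\mathbb P}(\xi_L\in\cdot\mid\xi_0,Y)-\bar{\mathbb P}(\xi_L\in\cdot\mid Y)\big\|\to0\quad(L\to\infty).\tag{6}$$
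Second, filters started from different laws merge almost surely in total variation.

**Lemma 1.** *There is $\delta(L)\to0$ with the following property. For $L<p\le p'$, there is a random law $\varpi$, depending only on $Y_{p-L:p'+L}$, such that*
$$\mathbb E\|\mathbb P(\xi_{p:p'}\in\cdot\mid\mathcal A)-\varpi\|\le\delta(L)$$
*whenever $\sigma(Y_{p-L:p'+L})\subset\mathcal A\subset\sigma(Y,\omega_{p-L})$. The same $\varpi$ works under $\bar{\mathbb P}$, where $\omega_t$ denotes the whole hidden past.*

*Proof.* We first show that the stationary law of $(\xi_0,Y)$ is absolutely continuous with respect to the product of its marginals. Split $Y$ into $Y^{\rm out}=(Y_t)_{|t|\ge m}$ and the finite remainder $Y^{\rm in}$. Since $g>0$, a product-null set has $dy^{\rm in}$-null sections for product-almost every $(\xi_0,Y^{\rm out})$. Its joint probability is therefore at most the distance between the law of $(\xi_0,Y^{\rm out})$ and the product of its marginals. This distance tends to zero by (A1).

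Martingale convergence for densities now shows that $\bar{\mathbb P}(\xi_0\in\cdot|Y_{-L:L})$ converges to $\bar{\mathbb P}(\xi_0\in\cdot|Y)$ in mean total variation. With (6), this proves the lemma for $p=p'$ and the largest $\mathcal A$. The conditional kernel given that $\sigma$-field is the same under $\mathbb P$ and $\bar{\mathbb P}$.

For a segment, apply this result successively at $p$ and $p'+L$. Given these endpoints, the law of the intermediate states depends only on the intermediate observations. Enlarge $L$ accordingly. Jensen's inequality then gives every smaller $\mathcal A$. $\square$

**Lemma 2.** *The limit $c$ exists. With $c_t=\mathbb E[W_{t,n}\mid Y_{1:n}]$,*
$$\max_{m\le n}\frac1N\Big|\sum_{t\le m}(c_t-c)\Big|\to0\quad\text{in probability}.$$

*Proof.* The variable $W_{t,n}$ is the ratio of the smoothing and predictive densities at $\xi_t$. By Lemma 1, the smoothing density is close in mean $L^1$ distance to a stationary function of $Y_{t-L:t+L}$. By filter stability and the same martingale convergence argument, the predictive density is close to a stationary function of $Y_{t-L:t-1}$, for large $t$.

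If $\xi$ has density $f$, then $\mathbb E|f'(\xi)/f(\xi)-1|\le\|f'-f\|$ for any density $f'$. Together with (A3), this shows that $W_{t,n}$ is approximated arbitrarily well in $L^1$ by a bounded stationary sequence, uniformly for large $t$ and $n-t$. The ergodic theorem gives $n^{-1}\sum_{t\le un}W_{t,n}\to cu$ in $L^1$ for some constant $c$. Condition on $Y_{1:n}$ and use monotonicity in $u$.

Finally, $h_{t,n}$ has predictive mean one and predictive second moment $c_t$. Hence $c\ge1$. $\square$

**Lemma 3.** *The limit $\Sigma$ exists. Let $p<p'\le n$ with $p'-p\to\infty$, and put $T=(R_{p'}-R_p)/\sqrt{p'-p}$. Then*
$$\mathbb E[T\mid Y_{1:n}]-\mathbb E[T\mid Y_{1:p'}]\to0\quad\text{in }L^2 .$$
*Moreover, the law of $T-\mathbb E[T|Y_{1:n}]$ given $(\omega_p,Y_{1:n})$ converges in probability to $\mathcal N(0,\Sigma)$.*

*Proof.* By (A2) and orthogonality of martingale differences, it suffices to treat $\bar s$. The corresponding matrices $\Sigma$ form a Cauchy family as $\varepsilon\to0$. Replacing $\xi_t$ by $\xi_{t-\ell:t}$, we may take $\ell=0$. We may also take $d=1$.

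Deleting $L$ terms at each end changes $T$ negligibly. Lemma 1 and uniform integrability of $T^2$ then show that its conditional law and first two moments are asymptotically the same under each conditioning in the statement, and under $\bar{\mathbb P}(\cdot|Y)$. This proves the first assertion and reduces the rest to the stationary model.

Put
$$v_k=\bar{\mathbb E}\operatorname{Var}(R_k\mid Y),\qquad m_k=\bar{\mathbb E}\operatorname{Var}(R_k\mid Y,\xi_0,\xi_k).$$
Two applications of Lemma 1 show that $\xi_0$, the trimmed segment and $\xi_k$ are asymptotically independent given $Y$. Thus $v_k-m_k=o(k)$. Conditioning additionally on an intermediate state gives $m_{j+k}\ge m_j+m_k$. Since $m_k=O(k)$, Fekete's lemma shows that $m_k/k$ and $v_k/k$ have a common finite limit $\Sigma$.

Fix $k$ and let $\mathcal H=\sigma(Y,\xi_{ik}:i\in\mathbb Z)$. Given $\mathcal H$, the variable $R_{jk}-\bar{\mathbb E}[R_{jk}|\mathcal H]$ is a sum of $j$ independent centered terms. Their conditional laws form a stationary ergodic sequence. After division by $\sqrt{jk}$, Lindeberg's theorem gives the conditional limit $\mathcal N(0,m_k/k)$.

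Centering with $\bar{\mathbb E}[R_{jk}|Y]$ instead changes this normalized variable by a mean square of
$$\frac{v_{jk}-jm_k}{jk}\longrightarrow\Sigma-\frac{m_k}k .$$
Let $k\to\infty$. $\square$

### 5.3 Particle martingales

Define the likelihood ratio and an unnormalized predictive measure by
$$\Lambda_t=\frac{\prod_{k\le t}\eta_k^N(g(\cdot,Y_k))}{p(Y_{1:t})},\qquad \Gamma_t=\Lambda_{t-1}\bar\eta_t^N .$$
We use two filtrations. Both contain the first $t$ generations; $\mathcal F_t$ also contains $Y_{1:t}$, while $\mathcal G_t$ contains all of $Y_{1:n}$.

Because the data come from the model and $\int g(x,y)dy=1$, the process $\Lambda$ is a positive $\mathcal F$-martingale. Therefore
$$\mathbb P\big(\max_t\Lambda_t>r\big)\le1/r .\tag{7}$$
This inequality takes the place of a uniform mixing bound.

For integrable $f=f(\omega_m,Y_{1:m})$, set
$$f_t=\mathbb E[f\mid\omega_t,Y_{1:m}],\qquad A_t^m(f)=\Lambda_{t-1}\eta_t^N(h_{t,m}f_t),\qquad A_0^m(f)=f_0 .$$
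Bayes' formula gives $\Gamma_t(h_{t,m}f_t)=A_{t-1}^m(f)$. Thus $A^m(f)$ is a $\mathcal G$-martingale, with terminal value $\Lambda_m\pi_m^N(f)$.

We will use two further facts.

**First moments.** Given $Y$, both $\Lambda_{t-1}\eta_t^N$ and $\Gamma_t$ have mean $\mathbb P(\omega_t\in\cdot|Y_{1:t-1})$, by induction on $t$. Hence, for $f=f(\omega_t,Y_{1:m})\ge0$,
$$\mathbb E\big[\Lambda_{t-1}\eta_t^N(h_{t,m}f)\big]=\mathbb E\,\Gamma_t(h_{t,m}f)=\mathbb Ef .\tag{8}$$
An $L^1$ approximation along the true path can therefore be made inside the particle averages.

**Short intervals.** Suppose $|f|\le1$. The conditional variance of the $t$-th increment of $A^m(f)$ is at most $\Lambda_{t-1}\Gamma_t(h_{t,m}^2)/N$. Stop when $\Lambda$ exceeds $r$. By (8), each stopped increment has mean square at most $r\,\mathbb EW_{t,m}/N$. With (7), this gives
$$A_t^m(f)-A_p^m(f)\to0\ \text{in probability whenever }t-p=o(N),\tag{9}$$
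uniformly in $m$ and $f$.

### 5.4 Proof of Theorem 3 when $a<\infty$

Put
$$R_t^*=\sum_{k\le t}\alpha^{n-k}s_k,\qquad \rho_t=\frac{R_t^*-\mathbb E[R_t^*|Y_{1:t}]}{\sqrt N}.$$
For $\lambda\in\mathbb Q^d$, define
$$\psi_t^\lambda=e^{i\lambda\cdot\rho_t},\qquad \varphi_t^\lambda=\mathbb E[\psi_n^\lambda\mid\omega_t,Y_{1:n}],$$
$$\gamma_u^\lambda=\tfrac12\lambda^\top\Sigma\lambda\,e^{-2a(\tau-u)},\qquad \kappa_u^\lambda=\exp\Big(-\int_u^\tau\gamma_v^\lambda dv\Big).$$
The coefficients $\alpha^{n-k}$ are uniformly approximated by step functions of $k/N$, with a correspondingly small $L^2$ error in $\rho$. Apply Lemma 3 on successive steps. For $t/N\to u$ and fixed $L$, we obtain
$$\varphi_t^\lambda-\kappa_u^\lambda\psi_t^\lambda\to0,\qquad \psi_t^\lambda-\psi_{t-L}^\lambda\to0\qquad\text{in }L^1 .\tag{10}$$

From now on write $h_t=h_{t,n}$, $A_t^\lambda=A_t^n(\psi_n^\lambda)$ and $C_t^\lambda=A_t^\lambda/\kappa_{t/N}^\lambda$. In particular, $A^0$ is the martingale for $\lambda=0$, and $|A^\lambda|\le A^0$.

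**Step 1: averaging over the current state.** Let $t/N\to u\in(0,\tau)$, and let $f=f(X_t,Y_{1:n})$ be uniformly bounded. We claim that, in probability,
$$\Gamma_t(h_tf\psi_t^\lambda)-\mathbb E[f|Y_{1:n}]\,C_{t-1}^\lambda\to0,\qquad \Gamma_t(\psi_{t-1}^\lambda)-C_{t-1}^\lambda\to0 .\tag{11}$$

Take $p=t-L-1$. By (8)–(10), the two $\Gamma_t$ terms can be replaced by $A_p^n(f\psi_p^\lambda)$ and $A_p^{t-1}(\psi_p^\lambda)$ respectively.

By Lemma 1 and (8), the first differs from $\mathbb E[f|Y_{1:n}]A_p^n(\psi_p^\lambda)$ by $O(\delta(L))$ in mean. The second differs from $A_p^n(\psi_p^\lambda)$ in mean by at most
$$\mathbb E\|\mathbb P(\xi_p\in\cdot|Y_{1:t-1})-\mathbb P(\xi_p\in\cdot|Y_{1:n})\|\le2\delta(L).$$
Finally, $A_p^n(\psi_p^\lambda)-C_{t-1}^\lambda\to0$ by (8)–(10). Let $L\to\infty$.

The differences in (11) are bounded by a constant times $\max_t(\Lambda_t+A_t^0)$, which is tight. Their absolute values therefore also tend to zero on average over $t\le n$.

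**Step 2: limiting brackets.** Introduce the resampling martingales
$$D_t^\lambda=\sum_{k\le t}(\eta_k^N-\bar\eta_k^N)(\psi_{k-1}^\lambda).$$
We use complex bilinear brackets. Conditional independence of the particles gives
$$\begin{aligned}
N\Delta\langle A^\lambda,A^{\lambda'}\rangle_t&=\Lambda_{t-1}\Gamma_t(h_t^2\varphi_t^\lambda\varphi_t^{\lambda'})-A_{t-1}^\lambda A_{t-1}^{\lambda'},\\
N\Delta\langle A^\lambda,D^{\lambda'}\rangle_t&=\Gamma_t(h_t\varphi_t^\lambda\psi_{t-1}^{\lambda'})-A_{t-1}^\lambda\bar\eta_t^N(\psi_{t-1}^{\lambda'}),\\
N\Delta\langle D^\lambda,D^{\lambda'}\rangle_t&=\bar\eta_t^N(\psi_{t-1}^{\lambda+\lambda'})-\bar\eta_t^N(\psi_{t-1}^\lambda)\,\bar\eta_t^N(\psi_{t-1}^{\lambda'}).
\end{aligned}\tag{12}$$

By (8), $\mathbb E\Gamma_t(h_t(h_t-r)^+)=\mathbb E(W_{t,n}-r)^+$. This is uniformly small for large $r$, by (A3). Applying (10) and (11) with $f=h_t\wedge r$ therefore gives
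$$\frac1N\sum_{t\le n}\Big|\Gamma_t(h_t^2\varphi_t^\lambda\varphi_t^{\lambda'})-c_t\,\kappa_{t/N}^\lambda\kappa_{t/N}^{\lambda'}C_{t-1}^{\lambda+\lambda'}\Big|\to0\quad\text{in probability}.\tag{13}$$
By Lemma 2, the brackets are tight in time $u=t/N$, with continuous limit points.

The conditional Lindeberg condition also holds. The part of an increment involving $h_t\wedge r$ has conditional fourth moment $O(r^4\Lambda_{t-1}^4/N^2)$. The remaining parts have total conditional variance at most
$$\max_t\Lambda_t\cdot\frac1N\sum_t\Gamma_t\big(h_t(h_t-r)^+\big).$$
The increments of $D^\lambda$ have fourth moments $O(N^{-2})$.

We now use the standard martingale compactness criterion [JS03, Chapters VI and IX]. If the initial values are tight, the brackets are tight with continuous limit points, and the conditional Lindeberg condition holds, then the martingales and brackets are jointly tight. Every limit consists of continuous local martingales with the limiting brackets.

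Pass to a convergent subsequence and keep the same notation. By (10), $A_0^\lambda=\kappa_0^\lambda$. By (11), (13), Lemma 2 and uniform integrability of $c_t$,
$$d\langle A^\lambda,A^{\lambda'}\rangle=\kappa^\lambda\kappa^{\lambda'}\big(c\,C^0C^{\lambda+\lambda'}-C^\lambda C^{\lambda'}\big)du .\tag{14}$$
In particular, $d\langle A^0\rangle=(c-1)(A^0)^2du$. Hence $A^0$ is a geometric Brownian motion with mean one.

Since $\Lambda_n=A_n^0$ before passing to the limit, $\Lambda_n$ is uniformly integrable and $1/\Lambda_n$ is tight. Optional stopping gives $\mathbb P(\min_t\Lambda_t\le\varepsilon^2,\ \Lambda_n\ge\varepsilon)\le\varepsilon$. Consequently,
$$\Lambda_n\text{ is uniformly integrable, and }1/\min_{t\le n}\Lambda_t\text{ is tight.}\tag{15}$$

We may now divide (11) by $\Lambda_{t-1}$ and take limits in the other two lines of (12). Put
$$m^\lambda=C^\lambda/C^0,\qquad Q^{\lambda\lambda'}=m^{\lambda+\lambda'}-m^\lambda m^{\lambda'} .$$
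Then
$$d\langle A^\lambda,D^{\lambda'}\rangle=\kappa^\lambda A^0Q^{\lambda\lambda'}du,\qquad d\langle D^\lambda,D^{\lambda'}\rangle=Q^{\lambda\lambda'}du .$$
Itô's formula and (14) yield martingales $M^\lambda$ such that
$$dm^\lambda=-\gamma^\lambda m^\lambda du+dM^\lambda,\qquad m_0^\lambda=1,\qquad d\langle M^\lambda,M^{\lambda'}\rangle=c\,Q^{\lambda\lambda'}du,\tag{16}$$
and $d\langle M^\lambda,D^{\lambda'}\rangle=Q^{\lambda\lambda'}du$. The martingales
$$O^\lambda=D^\lambda-M^\lambda/c$$
are therefore orthogonal to every $M^{\lambda'}$. Their brackets are $(1-1/c)Q^{\lambda\lambda'}du$.

**Step 3: identification of the limit.** Each $m^\lambda$ is bounded. For $P=\prod_{j=1}^km^{\lambda_j}$, equation (16) gives the drift
$$-\sum_j\gamma^{\lambda_j}P+c\sum_{i<j}(P^{ij}-P),$$
where $P^{ij}$ replaces $m^{\lambda_i}m^{\lambda_j}$ by $m^{\lambda_i+\lambda_j}$ and has degree $k-1$.

Let $\Xi$ be a bounded continuous martingale, orthogonal to the $M^\lambda$, with $\Xi_0=1$. The drift of $\Xi P$ is $\Xi$ times the drift above. By induction on $k$, the conditional expectation of $\Xi_vP_v$ at time $u\le v$ is $\Xi_u$ times a polynomial in $m_u$. This polynomial depends neither on $\Xi$ nor on the solution of (16).

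Iterating over finitely many times has two consequences. Taking $\Xi=1$ shows that the law of $m$ is unique. It is therefore the law of
$$\Phi_u\big(\exp(ie^{-a(\tau-u)}\lambda\cdot x)\big),$$
which also solves (16). Taking a general $\Xi$ shows that $\mathbb E[\Xi_\tau\mid m]=1$.

Apply the latter identity to $\Xi=\exp(i\tilde O+\frac12\langle\tilde O\rangle)$, where $\tilde O$ is any finite real combination of integrals of bounded deterministic functions against the $O^\lambda$. It follows that, given $m$, the $O^\lambda$ are centered Gaussian, with covariances given by their brackets.

**Step 4: the estimator.** Put
$$z_t=\pi_t^N(\rho_t)-\sum_{k\le t}(\eta_k^N-\bar\eta_k^N)(\rho_{k-1}).$$
Equation (3) and summation by parts give
$$\frac{J_n^{N,\alpha}-S_n^\alpha}{\sqrt N}=\sum_{t\le n}\alpha^{t-n}(z_t-z_{t-1})=z_n+(1-\alpha)\sum_{t<n}\alpha^{t-n}z_t .\tag{17}$$

Replace each coordinate of $\rho$ by $\sin(\varepsilon\rho)/\varepsilon$, with $\varepsilon$ rational. By uniform integrability of $|\rho_t|^2$, the $L^2$ error tends to zero with $\varepsilon$, uniformly in $t$ and $n$. By (8) and (15), the error in (17) is then small in probability. For the martingale part of $z$, apply this argument to its bracket.

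For fixed $\varepsilon$, use (11) at intermediate times and the identity $\pi_n^N(\psi_n^\lambda)=A_n^\lambda/A_n^0$ at the final time. Coordinate $j$ of (17) converges to
$$\frac1\varepsilon\int_0^\tau e^{a(\tau-u)}\,d\operatorname{Im}\big(m^\lambda-M^\lambda/c-O^\lambda\big)_u ,$$
where $\lambda$ is $\varepsilon$ times the $j$-th basis vector. The convergence is joint in $j$.

As $\varepsilon\to0$, both $\operatorname{Im}m_u^\lambda/\varepsilon$ and $\operatorname{Im}M_u^\lambda/\varepsilon$ converge to coordinate $j$ of $e^{-a(\tau-u)}\bar x_u$. The conditional covariance of the $O$ term converges to $(1-1/c)\int_0^\tau\operatorname{Cov}\Phi_u\,du$. These limits are justified because the mean measure of $\Phi_u$ is Gaussian. This proves (5).

Finally, $\bar x_u+a\int_0^u\bar x_vdv$ is a martingale with bracket $c\int_0^u\operatorname{Cov}\Phi_v\,dv$, and
$$\frac d{du}\mathbb E\operatorname{Cov}\Phi_u=\Sigma-(c+2a)\,\mathbb E\operatorname{Cov}\Phi_u .$$
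Since $c(1-1/c)^2+(1-1/c)=c-1$, the covariance of (5) is (2). $\square$

### 5.5 Proof of Theorem 3 when $a=\infty$

The particle paths do not depend on $\alpha$, so (15) remains available. Define $d\tilde{\mathbb P}=\Lambda_nd\mathbb P$ on $\mathcal F_n$. By (15), $\mathbb P$ and $\tilde{\mathbb P}$ are mutually contiguous. They give the same law to the data, since $\mathbb E[\Lambda_n|Y]=1$.

Under $\tilde{\mathbb P}$, generation $t$ is drawn as before, and $Y_t$ then has density $\eta_t^N(g(\cdot,y))$. Also, (8) gives $\tilde{\mathbb E}\pi_t^N(f)=\mathbb Ef$ for $f=f(\omega_t,Y_{1:t})$.

**Step 1: discounting is an average over cuts.** For a block $B=(p,p']$, set
$$J_B=\sum_{t\in B}\big[\pi_t^N(R_t-R_p)-\eta_t^N(R_{t-1}-R_p)\big],\qquad S_B=\mathbb E[R_{p'}-R_p\mid Y_{1:p'}].$$
By (1), $\tilde{\mathbb E}[J_B|\mathcal F_p]=0$ and $\mathbb E[S_B|\mathcal F_p]=0$. Moreover,
$$J_B=\pi_{p'}^N(R_{p'}-R_p)-\sum_{t\in B}(\eta_t^N-\bar\eta_t^N)(R_{t-1}-R_p).\tag{18}$$
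Under $\tilde{\mathbb P}$, the two terms have second moments $O(|B|)$ and $O(|B|^2/N)$. Thus $\tilde{\mathbb E}|\sum_B(J_B-S_B)|=O(\sqrt n)$, uniformly over partitions of $(0,n]$.

Cut independently between consecutive times with probability $1-\alpha$. Averaging $\sum_B(J_B-S_B)$ over the cuts gives $J_n^{N,\alpha}-S_n^\alpha$. Since $N(1-\alpha)\to\infty$, the longest block is $o(N)$ in probability. It therefore suffices to prove
$$\tilde{\mathbb E}\Big|\sum_B(J_B-S_B)\Big|=o(\sqrt n)\tag{19}$$
for every deterministic sequence of partitions with mesh $o(N)$.

**Step 2: one block.** We claim that $\tilde{\mathbb E}|J_B-S_B|^2=o(|B|)$ whenever $p\to\infty$ and $|B|=o(N)$. The second term of (18) is negligible.

By (A2) and truncation, $(R_{p'}-R_p-S_B)/\sqrt{|B|}$ is approximated in $L^2$ by a bounded function $f$ of $(\xi_{p-\ell:p'},Y_{1:p'})$ with $\mathbb E[f|Y_{1:p'}]=0$. The bound on $f$ and the integer $\ell$ depend only on the accuracy. By Jensen's inequality, the approximation passes through $\pi_{p'}^N$ in $L^2(\tilde{\mathbb P})$.

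By (9),
$$\Lambda_{p'}\pi_{p'}^N(f)-A^{p'}_{p-\ell-2L}(f)\to0\quad\text{in probability}.$$
By (8) and Lemma 1 at time $p-\ell-L$, the second term has mean absolute value $O(\delta(L))$. The claim follows from (15). Blocks starting at bounded times contribute only $o(N)$, so
$$\sum_B\tilde{\mathbb E}|J_B-S_B|^2=o(n).$$

Let $b_B=\tilde{\mathbb E}[S_B|\mathcal F_p]$. Then $\sum_B(J_B-S_B+b_B)$ is a $\tilde{\mathbb P}$-martingale with second moment $o(n)$. It remains to control $\sum_Bb_B$.

**Step 3: the drift.** Define
$$\mathrm{Hel}_B^2=\mathbb E\Big[\big(\sqrt{\Lambda_{p'}/\Lambda_p}-1\big)^2\,\Big|\,\mathcal F_p\Big],\qquad v_B=2\mathbb E[|S_B|^2|\mathcal F_p]+2\tilde{\mathbb E}[|S_B|^2|\mathcal F_p].$$
Cauchy–Schwarz gives $|b_B|^2\le\mathrm{Hel}_B^2\,v_B$. The variables $v_B/|B|$ are uniformly integrable under $\tilde{\mathbb P}$. Also,
$$\mathbb E\sum_B\sqrt{\Lambda_p}\,\mathrm{Hel}_B^2=2\big(1-\mathbb E\sqrt{\Lambda_n}\big)\le2 .$$
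By (15), $\sum_B\mathrm{Hel}_B^2$ is tight under both laws.

Collect the blocks into $k$ consecutive groups, each of length asymptotic to $n/k$. Let group $j$ start at $t_j$. Put
$$\Delta_j=n^{-1/2}\sum_{B\in j}b_B,\qquad T_j=n^{-1/2}\sum_{B\in j}S_B .$$
Then
$$\sum_j|\Delta_j|^2\le\Big(\sum_B\mathrm{Hel}_B^2\Big)\max_j\frac1n\sum_{B\in j}v_B .$$
By uniform integrability, this tends to zero in probability as $n\to\infty$ and then $k\to\infty$.

The left side also has bounded $\tilde{\mathbb P}$-mean. Indeed, $T_j$ is a sum of martingale differences of the data, and $T_j-\Delta_j$ is a sum of $\tilde{\mathbb P}$-martingale differences. Hence, in the same iterated limit,
$$\tilde{\mathbb E}\Big(\sum_j|\Delta_j|^2\Big)^{1/2}\to0.\tag{20}$$

Since $A_t^0=\mathbb E[\Lambda_n|\mathcal G_t]$ and $\mathbb E[T_j|\mathcal F_{t_j}]=0$, for every $r>0$ we have
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[\Delta_j|\mathcal F_{t_j}]\big|\le\mathbb E\big[|A_{t_j}^0-\Lambda_{t_j}|\,|T_j|\big]\le r\,\mathbb E|A_{t_j}^0-\Lambda_{t_j}|+\frac2r\,\mathbb E|T_j|^2 .$$
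The second inequality uses that both $A_{t_j}^0$ and $\Lambda_{t_j}$ have mean one given the data. By (11) with $\lambda=0$ and by (15), $\mathbb E|A_{t_j}^0-\Lambda_{t_j}|\to0$. Thus, for fixed $k$, these conditional means tend to zero in $L^1$.

Apply Davis' inequality to $\sum_j(\Delta_j-\tilde{\mathbb E}[\Delta_j|\mathcal F_{t_j}])$ and use (20). This gives $\tilde{\mathbb E}|\sum_j\Delta_j|\to0$, and hence (19). Contiguity transfers the conclusion to $\mathbb P$. $\square$

**Remark 2.** At $\alpha=1$, the estimator of [CDM09] differs from the usual path-space estimator $\pi_n^N(R_n)$ by the resampling martingale in (18). Omitting that martingale in Step 4 of Section 5.4 gives (2) with $c$ in place of the prefactor $c-1$. The centering in [CDM09] therefore multiplies the limit covariance by exactly $1-1/c$.

## 6 Examples

We return to the two models of [CDM09]. In both, $X_0\sim\mathcal N(0,\sigma^2)$ and $X_{t+1}=\phi X_t+\sigma U_t$. The variables $U_t,V_t$ are independent standard Gaussians.

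**Autoregressive model:** $Y_t=X_t+\beta V_t$.

**Stochastic volatility model:** $Y_t=\beta e^{X_t/2}V_t$.

### 6.1 Verification of the assumptions

**Proposition 2.** *For $|\phi|<1$ and $\sigma,\beta>0$, both models satisfy (1), (A1)–(A3) and $\sup_t\operatorname{tr}\mathcal I_t<\infty$, with either IPA or Score increments.*

*Proof.* Gaussian integrability gives (1), and (A1) is immediate. For IPA,
$$Z_t=\Big(\sum_{j<t}\phi^{t-1-j}X_j,\ X_t/\sigma,\ 0\Big).$$
At the true state, the derivatives of $\log g$ are polynomials in $V_t$. Truncating the geometric sum proves (A2). The Score increments already have finite memory.

In both models $g(\cdot,y)$ is log-concave. Strong log-concavity is preserved under convolution, with the variance parameters adding [SW14]. By induction, every predictive density $\eta$ satisfies
$$\varkappa\le-(\log\eta)''\le\sigma^{-2},\qquad \varkappa=(1-\phi^2)/\sigma^2 .\tag{21}$$
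The upper bound comes from the Gaussian convolution.

*Proof of (A3).* Condition on $Y_{1:t-1}$. The observations $Y_{t:m}$ are obtained from $O=(Y_t,X_{t+1})$ by a Markov kernel. Apply data processing with the convex function $h\mapsto h(h-r)^+$. It suffices to prove uniform integrability of $W'=p(O|X_t)/p(O)$.

Choose $\varepsilon>0$ with $2\varepsilon<\log(3/2)$. Direct Gaussian integration gives
$$C_0=\sup_{|x-x'|\le2\varepsilon}\int\frac{p(o|x)^3}{p(o|x')^2}\,do<\infty .$$
Let $x_*$ be the mode of $\eta$. Let $B_x$ be the interval at distances between $\varepsilon$ and $2\varepsilon$ from $x$, on the side of $x_*$. Restrict the integral defining $p(o)$ to $B_x$ and use Jensen's inequality. For $k=1,2$,
$$\mathbb E[W'^k\mid X_t=x]\le C_0\big(\varepsilon\inf_{B_x}\eta\big)^{-k}.$$
For $|x-x_*|\ge2\varepsilon$, (21) gives
$$\inf_{B_x}\eta\ge\eta(x)\,e^{\varkappa\varepsilon(|x-x_*|-\varepsilon)} .$$
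Thus $\mathbb E[W';|X_t-x_*|>r]\to0$ uniformly as $r\to\infty$. On any fixed neighborhood of $x_*$, (21) bounds $\eta$ below. Hence $\mathbb E[W'^2;|X_t-x_*|\le r]$ is uniformly bounded for each $r$. This proves (A3).

*Bound on $\mathcal I_t$.* Fix one coordinate of $R_t$, viewed as a function of $X_{0:t}$ and the data. Its partial derivatives $\partial_jR_t$ with respect to $X_j$ are bounded in $L^2(\mathbb P)$, uniformly in $j$ and $t$.

Let $f(x)=\mathbb E[R_t|X_{t+1}=x,Y_{1:t}]$. Then
$$f'(x)=\frac\phi{\sigma^2}\operatorname{Cov}(R_t,X_t\mid X_{t+1}=x,Y_{1:t}).$$
We use the following estimate [Men14]. Suppose the one-site conditionals of a density $e^{-\mathcal V}$ have spectral gaps at least $\mathsf A_{jj}$, and $|\partial_j\partial_k\mathcal V|\le-\mathsf A_{jk}$ for $j\ne k$. If $\mathsf A\succ0$, then
$$|\operatorname{Cov}(f_1,f_2)|\le\sum_{j,k}(\mathsf A^{-1})_{jk}\|\partial_jf_1\|_2\|\partial_kf_2\|_2 .$$
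Here we may take $\mathsf A$ tridiagonal, with diagonal $(1+\phi^2)/\sigma^2$ and off-diagonal $-|\phi|/\sigma^2$. Comparison with the infinite matrix gives $(\mathsf A^{-1})_{jk}\le|\phi|^{|j-k|}/\varkappa$.

Minkowski's inequality now bounds $\mathbb Ef'(X_{t+1})^2$ uniformly in $t$. By (21) and the Poincaré inequality, the corresponding diagonal entry of $\mathcal I_t$ is at most $\varkappa^{-1}\mathbb Ef'(X_{t+1})^2$. $\square$

### 6.2 Variance comparison of the Score and IPA methods

The constant $c$ is the same for both methods. The variance decomposition of $R_n$ gives
$$\Sigma=\lim_t\mathbb E[s_ts_t^\top]-\lim_nI_n/n,$$
and the second term is also common to both. For every $\tau$ and finite $a$, the limit variances (2) are therefore ordered by the second moments of the increments. No filtering is needed to compute these.

For the derivative in $\sigma$, the Score increment has second moment $2/\sigma^2$. The IPA values are:

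| Model | IPA second moment | IPA has the smaller $\Sigma_{\sigma\sigma}$ exactly when |
|---|---|---|
| Autoregressive | $1/(\beta^2(1-\phi^2))$ | $\sigma^2<2\beta^2(1-\phi^2)$ |
| Stochastic volatility | $1/(2(1-\phi^2))$ | $\sigma^2<4(1-\phi^2)$ |

This is the exact counterpart, at the true parameter, of the crossover observed numerically in [CDM09].

In the autoregressive model, a Gaussian integral identifies $c$ as the ratio of the stationary predictive variance to the smoothing variance. At $(\phi,\sigma,\beta)=(0.8,1,1)$, this gives $c\approx2.88$. The identification experiment in [CDM09] has $n/N=5$ and no discount, for which (2) is about $0.61\,\Sigma$. Extrapolating the quadratic law $(c-1)\tau\Sigma/2$ would give $4.7\,\Sigma$. With $a=10$, (2) falls to about $0.08\,\Sigma$. These are values of the limit formula, not simulation results.

## 7 Conclusions

For correctly specified models, two quantities govern the choice of a discount. The information stored in the filter determines how quickly one may forget: $(q-1)/(q+1)$ is the sharp worst-case threshold for local stability of the mean dynamics with infinitely many particles. The number of particles determines how quickly one must forget. Under (A1)–(A3), with $N$ proportional to $n$ and $(c-1)\Sigma\ne0$, the Monte Carlo error is negligible on the scale $\sqrt n$ exactly when $N(1-\alpha)\to\infty$.

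We have not treated global convergence of gradient ascent, misspecified models, or particle numbers much smaller than $n$.

## References

[ADH10] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 72, 2010.

[BDD14] J. Bérard, P. Del Moral, and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.*, 19, 2014.

[CDM09] P.-A. Coquelin, R. Deguest, and R. Munos. Sensitivity analysis in HMMs with application to likelihood maximization. In *Neural Information Processing Systems*, 2009.

[COC99] J. M. C. Clark, D. Ocone, and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 12, 1999.

[CTDD21] A. Corenflos, J. Thornton, G. Deligiannidis, and A. Doucet. Differentiable particle filtering via entropy-regularized optimal transport. In *ICML*, 2021.

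[DDS15] P. Del Moral, A. Doucet, and S. S. Singh. Uniform stability of a particle approximation of the optimal filter derivative. *SIAM J. Control Optim.*, 53, 2015.

[DG26] P. Del Moral and M. Gerber. A perturbation theory for Feynman-Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[EK93] S. N. Ethier and T. G. Kurtz. Fleming–Viot processes in population genetics. *SIAM J. Control Optim.*, 31, 1993.

[JS03] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[KJJS24] J. Koskela, P. A. Jenkins, A. M. Johansen, and D. Spanò. Genealogical processes of non-neutral population models under rapid mutation. arXiv:2406.16465.

[LM00] F. LeGland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Systems*, 13, 2000.

[Men14] G. Menz. A Brascamp–Lieb type covariance estimate. *Electron. J. Probab.*, 19, 2014.

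[NFM16] C. Nemeth, P. Fearnhead, and L. Mihaylova. Particle approximations of the score and observed information matrix for parameter estimation in state space models with linear computational cost. *J. Comput. Graph. Stat.*, 25, 2016.

[NLRB18] C. Naesseth, S. Linderman, R. Ranganath, and D. Blei. Variational sequential Monte Carlo. In *AISTATS*, 2018.

[OCDM08] J. Olsson, O. Cappé, R. Douc, and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli*, 14, 2008.

[OW17] J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli*, 23, 2017.

[PDS11] G. Poyiadjis, A. Doucet, and S. S. Singh. Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98, 2011.

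[SKLV18] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[SW14] A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys*, 8, 2014.

[TAH+24] K. Tan, A. J. Abkemeier, K. He, G. Hooker, and E. L. Ionides. Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

[TO17] C. Tallec and Y. Ollivier. Unbiasing truncated backpropagation through time. arXiv:1705.08209, 2017.

[vH09] R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.*, 37(5):1876–1925, 2009.
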